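\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pol}{\mathcal{P}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Interpolation with mixed analytic, polynomial, and spline activations:\\ the exact order of the number of neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Madden showed that a feedforward neural network can interpolate $n$ generic points of $\R^d\times\R^{d'}$ with $O(\sqrt{nd'}+d')$ neurons when its last two activations are analytic and non-polynomial near a point. We determine how far this hypothesis can be relaxed, and what is lost beyond that. For every sequence of nonconstant piecewise analytic activations whose last member is continuous and not affine, we find the minimal number of neurons up to a factor independent of $n$, $d$, and $d'$. In fixed dimensions it is $\Theta(\sqrt n)$, $\Theta(n)$, or infinite, according to an explicit criterion. For instance, a GELU layer followed by a quadratic layer needs $\Theta(\sqrt n)$ neurons, but $\Theta(n)$ are needed if the two layers are swapped or if GELU is replaced by ReLU. In growing dimension the loss is governed by an exponent that we compute exactly: ReLU followed by a polynomial of degree $k\ge2$ needs $\Theta(1+\min\{\sqrt n,n/d\}+n/d^k)$ neurons for scalar outputs.
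\end{abstract}

\section{Introduction}

The earliest neural networks had one kind of neuron, the threshold gate, and the first results on how much data a network can store were about that gate \citep{cover,baum}. Networks are now assembled from many kinds of layers: smooth, piecewise linear, quantized, and multiplicative. This paper asks how the choice and the order of these layers affect the number of neurons needed to store a data set.

Consider feedforward neural networks (FNNs) with $L$ hidden layers and activations $\psi_1,\ldots,\psi_L$. Let $N^*=N^*(n,d,d')$ be the least number of neurons, over all choices of widths, with which such a network interpolates $n$ generic input-output pairs in $\R^d\times\R^{d'}$. For fixed $d$, counting parameters gives $N^*=\Omega(\sqrt{nd'})$. \cite{madden} proved that about $2\sqrt{2nd'}+d'+L$ neurons suffice if the last two activations are analytic and non-polynomial near a point and the others are analytic and nonconstant near a point. Within that class, then, the activations do not affect the order of $N^*$. The theorem does not cover polynomials, splines, or step functions in the last two layers, and it leaves open whether two non-polynomial layers are needed.

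We settle these questions by finding the order of $N^*$ in all three variables. Table~\ref{tab} lists some consequences for two hidden layers. One non-polynomial layer can be enough to match the parameter count. Whether it is enough depends on its position, on whether it is a spline, and, when $d=1$, on whether it is a rational function.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
$\psi_1$ & $\psi_2$ & order of $N^*$\\
\hline
tanh, GELU, or ReLU & tanh, GELU, or ReLU & $N_0$\\
tanh, GELU, or ELU & $t^k$ & $N_0$\\
$1/(1+t^2)$ & $t^k$ & $N_0$ if $d\ge2$, and $n$ if $d=1$\\
$t^k$ & tanh, GELU, or ReLU & $N_0+n/d^k$\\
ReLU & $t^k$ & $N_0+n/d^k$\\
$\mathrm{ReLU}(t)^2$ & $t^k$ & $N_0+n/d^{2k-1}$\\
$t^2+\mathrm{ReLU}(t)$ & $t^k$ & $N_0+n/d^{2k-2}$\\
Heaviside & tanh, ReLU, or $t^k$ & $\sqrt n+n/d$\\
\hline
\end{tabular}
\caption{Examples with $d'=1$ and $k\ge2$. Here $N_0$ has order $1+\min\{\sqrt n,n/d\}$.}
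\label{tab}
\end{table}

\subsection{Results}
\label{sec:results}

Throughout, the activations are nonconstant and piecewise analytic with finitely many pieces, and $\psi_L$ is continuous and not affine. A \emph{spline} has polynomial pieces and a \emph{step function} has constant pieces. Splines may be discontinuous. We set $\deg\psi=\infty$ unless $\psi$ is a single polynomial on all of $\R$.

Let $\bar d=0$ if some activation is a step function, and let $\bar d=d$ otherwise. The parameter count leads to the quantity
\[
N_0=d'+\frac{nd'}{\bar d+\sqrt{nd'}}.
\]
Let $i$ be the first layer with a non-polynomial activation, or $i=L$ if there is none. The total degrees before and after it are
\[
D=\prod_{\ell<i}\deg\psi_\ell,\qquad E=\prod_{\ell>i}\deg\psi_\ell .
\]
Thus $D$ is finite, and $2\le E\le\infty$ if $i<L$. We define a second quantity $N_1$ in five cases.
\begin{enumerate}
\item[(I)] If $i=L$, then $N_1=nd'/(d'+d^D)$, except that $N_1=\infty$ when $\psi_L$ is a polynomial of degree $r$ and $n>\binom{d+Dr}{d}$.
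\item[(II)] If $i<L$ and $\psi_i$ is a step function, then $N_1=n/d^D$.
\item[(III)] If $i<L$, $E<\infty$, and $\psi_i$ is a spline whose pieces have maximal degree $e\ge1$, then
\[
N_1=n/d^\gamma,\qquad \gamma=D\big(e(E-1)+\kappa\big).
\]
Here $\kappa=0$ if $t^e$ has the same coefficient in every piece, and $\kappa=1$ otherwise.
\item[(IV)] If $i<L$, $E<\infty$, $\psi_i$ is a rational function, and $d=1$, then $N_1=n$.
\item[(V)] In all other cases, $N_1=0$.
\end{enumerate}
The main result, Theorem~\ref{thm:main}, is that
\[
N^*=\Theta(N_0+N_1),
\]
with constants depending only on the sequence of activations.

We first prove the lower bound, in Theorem~\ref{thm:necessary}. Next, Theorem~\ref{thm:poly} gives the upper bound in case (I) and in high dimension. Theorem~\ref{thm:optimal} gives it in case (V), using a characterization of rational functions by their dilates (Theorem~\ref{thm:dilates}). Finally, Theorems~\ref{thm:step} and~\ref{thm:spline} cover cases (II) and (III). The hardest step is to attain the exponent $\gamma$ for all generic inputs, however they are arranged. It rests on Lemma~\ref{lma:cut}, which combines the Borsuk--Ulam theorem with a rank potential.

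\subsection{Related work}

For one hidden layer and $d'=1$, the order $n/d$ was obtained by \cite{baum} for threshold gates and binary labels and by \cite{bubeck} for ReLU. \cite{mt} obtained it for activations analytic at a point, including polynomials of high enough degree. For two hidden layers, the order $\sqrt{nd'}$ was obtained by \cite{huang} for the sigmoid and by \cite{yun} for ReLU. The closest work is \cite{madden}, whose model and notion of genericity we use. These results supply special cases of our upper bounds in (I) and (V), with explicit constants, which we do not track.

For deep networks with polynomial activations, \cite{cp} show that interpolation is possible given enough depth and width, and \cite{ktb} study the widths needed to fill the ambient space of polynomials. Recently, \cite{gt} characterized when the realization map of a deep tanh network has full rank. A separate line of work obtains smaller ReLU networks for separated inputs and finitely many labels \citep{vardi,yang}; \cite{siegel} shows that the separation is needed. We are not aware of an earlier classification for mixed activations, or of matching bounds in case (III).

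Several of our ingredients are borrowed. Finite differences of an activation were used to produce powers, products, and the identity by \cite{leshno}, \cite{rolnick}, and \cite{kidger}. Writing a function as a short sum of products of shared features is the idea of \cite{ps}, and the arrangement of data in rows and columns is close to the constructions of \cite{huang} and \cite{yun}. Thin slabs, and the bound of order $n/d$ for a threshold first layer, go back to \cite{baum}. Lemma~\ref{lma:cut} is in the spirit of polynomial ham sandwich cuts \citep{stone,guth}, but its cuts increase a rank rather than bisect a set. Theorem~\ref{thm:dilates} is closely related to the known rationality of power series that satisfy two independent $q$-difference equations; see \cite{ss}. We give a short direct proof of the form we need.

\subsection{Organization}

Section~\ref{sec:prelims} fixes notation and recalls the tools. Section~\ref{sec:model} defines the model, proves the lower bound, and sets up the constructions. Sections~\ref{sec:poly}, \ref{sec:optimal}, and~\ref{sec:spline} prove the upper bounds, and Section~\ref{sec:main} assembles the main theorem.

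\section{Preliminaries}
\label{sec:prelims}

We write $[n]=\{1,\ldots,n\}$ and let $H$ be the Heaviside function, which we never evaluate at zero. Constants in $O$, $\Omega$, and $\Theta$ depend only on $(\psi_1,\ldots,\psi_L)$ unless stated otherwise. The coordinate functions on $\R^d$ are $\xi_1,\ldots,\xi_d$. Let $\M_\beta$ be the set of monomials of degree at most $\beta$, and let $\Pol_\beta$ be its span. For fixed $\beta$ we have $|\M_\beta|=\binom{d+\beta}{d}=\Theta(d^\beta)$. Given inputs $X=[x_1|\cdots|x_n]$, we identify a function on $\R^d$ with its vector of values in $\R^n$. Vectors are multiplied entrywise, and $1_S$ is the indicator of $S\subset[n]$.

A function $\psi:\R\to\R$ is \emph{piecewise analytic} if $\R$ can be partitioned into finitely many intervals of positive length, on each of which $\psi$ agrees with a function that is real analytic near the closure of the interval. These functions are the \emph{pieces}. We use the coarsest partition, so that the endpoints, called \emph{breakpoints}, are the points where $\psi$ is not analytic. At a breakpoint, some derivative $\psi^{(r)}$ with $r\ge0$ \emph{jumps}, meaning that its one-sided limits differ. If $\psi$ is not a polynomial, it has a breakpoint or a non-polynomial piece. The interval of a non-polynomial piece has an interior point at which no derivative vanishes, since each derivative has countably many zeros there.

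A property holds \emph{generically} if it holds outside the zero set of a real analytic function that is not identically zero. Such a zero set is closed and null.

Besides the theorems of Brouwer, Hurwitz, and Picard, we use the following facts.
\begin{itemize}
\item \emph{Borsuk--Ulam} \citep{matousek}: a continuous map from the sphere $S^p$ to $\R^p$ takes the same value at some pair of antipodal points.
\item \emph{Rado--Horn} \citep{horn,rado}: a finite family of vectors $(z_j)_{j\in R}$ can be partitioned into at most $q$ linearly independent subfamilies if $|S|\le q\rank(z_j)_{j\in S}$ for all $S\subset R$.
\item If $0<t_1<\cdots<t_p$ and $a_1<\cdots<a_p$, then $\det[t_j^{a_s}]>0$ \citep[Ch.~XIII]{gantmacher}.
\item Linearly independent real analytic functions on $\R$ have a Wronskian that is not identically zero.
\end{itemize}

Genericity enters our constructions through the rank of a row-wise Kronecker product.

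\begin{lemma}
\label{lma:generic}
Let the coordinates of $\mu:\R^d\to\R^q$ be distinct monomials. Let $R\subset[n]$, and let $(z_j)_{j\in R}$ be fixed vectors with $|S|\le q\rank(z_j)_{j\in S}$ for all $S\subset R$. Then the vectors $z_j\otimes\mu(x_j)$, $j\in R$, are linearly independent for all $X$ outside the zero set of a nonzero polynomial.
\end{lemma}
\begin{proof}
Partition $R$ by the Rado--Horn theorem. If $v_j\in\R^q$ is the coordinate vector indexed by the class of $j$, then the $z_j\otimes v_j$ are independent. So some minor of order $|R|$ is a nonzero multilinear function of $(v_j)_{j\in R}$. Since $\mu(\R^d)$ spans $\R^q$, this function is nonzero at some point of the form $(\mu(x_j))_{j\in R}$.
\end{proof}

Each construction uses the lemma for finitely many choices of $(\mu,R,(z_j))$, all of which can be listed before $X$ is given. A generic $X$ satisfies all of the conclusions at once, and its points have distinct first coordinates.

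Taking $z_j=1$ shows that the span of $q$ distinct monomials takes arbitrary values on any $q$ or fewer generic inputs. Hence, if $|S|<q$, this span contains a function $g$ that vanishes on $S$ and at no other input. Indeed, among the functions vanishing on $S$, each further zero defines a proper subspace. For small $\epsilon>0$,
\begin{equation}
\label{eq:slab}
1_S=H(g+\epsilon)-H(g-\epsilon).
\end{equation}

\section{The FNN model}
\label{sec:model}

Let $m_0=d$. The FNN with widths $m_1,\ldots,m_L$ and parameters $W_\ell\in\R^{m_{\ell-1}\times m_\ell}$, $b_\ell\in\R^{m_\ell}$, and $V\in\R^{m_L\times d'}$ is
\[
h(x)=V^\top\psi_L\big(W_L^\top\cdots\psi_1(W_1^\top x+b_1)\cdots+b_L\big).
\]
It has $N=m_1+\cdots+m_L+d'$ neurons. The widths \emph{attain} $Y=[y_1|\cdots|y_n]\in\R^{d'\times n}$ at $X$ if some parameters give $h(x_j)=y_j$ for all $j$. We let $N^*$ be the least $N$ for which one choice of widths attains $Y$ at $X$ for generic $(X,Y)$, and we set $N^*=\infty$ if there is none.

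The assumption on $\psi_L$ removes two degenerate situations. An affine last layer can be merged with the output map. A step function in the last layer confines the rows of $Y$ to finitely many subspaces of dimension at most $m_L$, which forces $m_L\ge n$. We do not treat other discontinuous last activations.

For the lower bound we need inputs along which the neurons of layer $i$ rarely change piece.

\begin{lemma}
\label{lma:curve}
Let $p=|\M_D|-1$. There is a nonempty open set $\mathcal O\subset\R^{d\times n}$ such that, for all $X\in\mathcal O$ and $u\in\Pol_D$, the truth value of $u(x_j)>0$ changes at most $p$ times as $j$ runs from $1$ to $n$.
\end{lemma}
\begin{proof}
We may assume $n\ge p+2$. On the curve $t\mapsto(t,t^{D+1},\ldots,t^{(D+1)^{d-1}})$, the elements of $\M_D$ become distinct powers of $t$. Order them by exponent, and let $\mathcal O$ be the set of $X$ for which all maximal minors of $[\mu(x_j)]_{j\in[n],\,\mu\in\M_D}$ are positive. This set is open, and it contains the configuration given by $t=1,\ldots,n$. For $X\in\mathcal O$ and $j_0<\cdots<j_{p+1}$, Cramer's rule gives $c_s>0$ such that $\sum_s(-1)^sc_su(x_{j_s})=0$ for all $u\in\Pol_D$. So the values $u(x_{j_s})$ cannot be alternately positive and nonpositive.
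\end{proof}

\begin{theorem}
\label{thm:necessary}
Let $X\in\mathcal O$. If widths with $N$ neurons attain a set of $Y$ at $X$ that is not null, then $N=\Omega(N_0+N_1)$. Consequently, $N^*=\Omega(N_0+N_1)$.
\end{theorem}
\begin{proof}
The second statement follows from the first, because a nonzero analytic function of $(X,Y)$ remains nonzero as a function of $Y$ for some $X\in\mathcal O$.

By hypothesis, the attained matrices $Y$ form a set of Hausdorff dimension $nd'$, and their first rows $y$ form a set of dimension $n$. A map composed of polynomials and piecewise analytic functions is Lipschitz on every bounded set on which the choice of pieces is constant. Countably many such sets cover its domain, so the dimension of its image is at most its number of variables.

Each neuron has at most $N+d$ incoming parameters, so $nd'\le N(N+d)$. If some layer has a step activation, then its values on $X$ range over a finite set, and only the at most $N^2$ later parameters count. In either case $nd'\le N(N+\bar d)$, which implies $N\ge nd'/(\bar d+\sqrt{nd'})$. Since also $N\ge d'$, we have $N\ge N_0/2$. It remains to show $N=\Omega(N_1)$. Note that the preactivations $u_1,\ldots,u_{m_i}$ of layer $i$ lie in $\Pol_D$.

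\emph{Case (I).} These preactivations and $V$ determine $Y$, so $nd'\le N(|\M_D|+d')$. If $\deg\psi_L=r<\infty$, then $y\in\Pol_{Dr}$, so $n\le|\M_{Dr}|$.

\emph{Case (II).} A \emph{switch} is a pair $(\nu,j)$ such that $u_\nu(x_j)$ and $u_\nu(x_{j+1})$ belong to different intervals of $\psi_i$. Applying Lemma~\ref{lma:curve} to $\pm(u_\nu-\tau)$ for each breakpoint $\tau$ shows that there are $O(Nd^D)$ switches. Some attained $y$ has distinct entries. As $\psi_i$ is a step function, this requires a switch at every $j<n$. Hence $n=O(Nd^D)$.

\emph{Case (III).} Again there are $O(Nd^D)$ switches. Write $\psi_i=\pi+\chi$, where the polynomial $\pi$ is one of the pieces. The pieces of $\chi$ have degree at most $e-1+\kappa$. Fix the $u_\nu$. Since $y$ is a polynomial of degree at most $E$ in the $\psi_i(u_\nu)$, it lies in the span $\mathcal W\subset\R^n$ of the vectors
\begin{equation}
\label{eq:span}
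\mu\,\chi(u_{\nu_1})\cdots\chi(u_{\nu_s}),\qquad 0\le s\le E,\quad \mu\in\M_{De(E-s)}.
\end{equation}
Those with $s\le1$ span a space of dimension $O(d^{DeE}+Nd^{De(E-1)})$.

Consider a vector \eqref{eq:span} with $s\ge2$. Substituting the pieces that are active at $x_1$ gives a polynomial in $\Pol_{DeE}$. Move along the inputs and update this polynomial one switch at a time. If the switch $(\nu,j)$ replaces the piece $\chi_-$ by $\chi_+$, the polynomial changes by $(\chi_+-\chi_-)(u_\nu)\,G$ for a polynomial $G$ with
\[
\deg G\le(s-1)D(e-1+\kappa)+De(E-s)=De(E-1)-(s-1)D(1-\kappa)\le\gamma-D.
\]
Therefore all of these vectors lie in
\[
\Pol_{DeE}+\sum_{\text{switches }(\nu,j)}1_{\{j+1,\ldots,n\}}\,(\chi_+-\chi_-)(u_\nu)\,\Pol_{\gamma-D}.
\]
It follows that $\dim\mathcal W\le K$ for some $K=O(d^{DeE}+Nd^\gamma)$ that does not depend on the $u_\nu$.

So $y$ is a linear combination of at most $K$ of the expressions \eqref{eq:span}. There are finitely many ways to select them. For each selection, $y$ is determined by the $u_\nu$ and at most $K$ coefficients. Thus $n\le N|\M_D|+K=O(d^{DeE}+Nd^\gamma)$. Either $N=\Omega(n/d^\gamma)$, or $n=O(d^{DeE})$. In the latter case, since $DeE\le2\gamma$ and $\gamma\ge1$, we have $n/d^\gamma=O(\min\{\sqrt n,n/d\})=O(N_0)=O(N)$.

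\emph{Case (IV).} Put the functions $\psi_i(u_\nu)$ over a common denominator. The first output is then a ratio of two univariate polynomials of degree $O(N)$, and its denominator has no real zeros. So $y$ is a smooth function of $O(N)$ coefficients, and $n=O(N)$.
\end{proof}

For the upper bounds, we design networks out of ideal operations and then restore exactness. We say that $\psi$ \emph{emulates} a map $G$ on a compact set $K$ with $m$ neurons if $G$ is a uniform limit on $K$ of maps $z\mapsto C\psi(W^\top z+b)+c$ with $m$ hidden neurons whose preactivations avoid the breakpoints on $K$.

\begin{lemma}
\label{lma:ops}
A nonconstant piecewise analytic function $\psi$ emulates the following maps on compact sets.
\begin{enumerate}
\item[(a)] The product $v_1\cdots v_r$, with $2^r$ neurons, if $\psi^{(r)}$ is not identically zero.
\item[(b)] The product $H(u)v_1\cdots v_r$ for $u\ne0$, with $O(1)$ neurons, if a derivative of order at least $r\ge0$ jumps.
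\item[(c)] The powers $(u,\ldots,u^m)$, with $m$ neurons, and the sum $\sum_{a=0}^{k-1}v_au^a$, with $2k$ neurons, if $\psi$ has a non-polynomial piece.
\item[(d)] The identity on $\{0,1\}$, with one neuron.
\end{enumerate}
\end{lemma}
\begin{proof}
Uniformly on compact sets on which $u$ avoids the breakpoints,
\begin{equation}
\label{eq:diff}
\lim_{t\to0}\ t^{-r}\sum_{S\subset[r]}(-1)^{r-|S|}\psi\Big(u+t\sum_{s\in S}v_s\Big)=\psi^{(r)}(u)\,v_1\cdots v_r.
\end{equation}
A suitable constant $u$ gives (a). For (b), append factors equal to one, so that $\psi^{(r)}$ itself jumps by some $J\ne0$ at some $\tau$. Then combine \eqref{eq:diff} with the limit $\psi^{(r)}(\tau+tu)-\psi^{(r)}(\tau-t)\to JH(u)$ as $t\downarrow0$.

For (c), take a point $\eta$ at which $\psi$ is analytic and no derivative vanishes. Then
\[
u^a=\lim_{t\to0}\frac{1}{t^a\psi^{(a)}(\eta)}\sum_{s=0}^a(-1)^{a-s}\binom as\psi(\eta+stu),
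\]
and the neurons with $s\in[m]$ serve all $a\le m$. The same formula for $\psi'$ shows that $\sum_av_au^a$ is a limit of sums $\sum_{s=0}^{k-1}\lambda_s(v)\psi'(\eta+stu)$ with each $\lambda_s$ linear. By \eqref{eq:diff}, each summand takes two neurons.

For (d), map $0$ and $1$ to two points that are not breakpoints and at which $\psi$ takes different values.
\end{proof}

Fix $X$, and let $\mathbb B$ be the closed unit ball of $\R^{d'\times n}$. A \emph{circuit} with widths $(m_\ell)$ is a sequence of maps on $[n]\times\mathbb B$ of the form
\[
z_0(j,Y)=x_j,\qquad z_\ell(j,Y)=G_\ell\big(\Lambda_\ell^Yz_{\ell-1}(j,Y)\big)\quad(\ell\in[L]),
\]
with output $\Lambda_{L+1}^Yz_L(j,Y)$. Here each $\Lambda_\ell^Y$ is an affine map depending continuously on $Y$, and $\psi_\ell$ emulates $G_\ell$ with $m_\ell$ neurons on the compact set of arguments that occur.

\begin{lemma}
\label{lma:exact}
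If a circuit has output $y_j$ for all $(j,Y)\in[n]\times\mathbb B$, then the widths $(m_1,\ldots,m_{L-1},m_L+1)$ attain every $Y\in\R^{d'\times n}$ at $X$.
\end{lemma}
\begin{proof}
We claim that $z_\ell$ is a uniform limit of continuous maps of $(j,Y)$ which, for each $Y$, are affine images of layer $\ell$ of an actual network at $x_j$. This is clear for $\ell=0$. For the induction step, choose an approximation of $G_\ell$ as in the definition of emulation. It is uniformly continuous on a compact neighborhood of the arguments that occur. Composing it with $\Lambda_\ell^Y$ and a close enough approximation of $z_{\ell-1}$ proves the claim.

One more neuron in layer $L$, with constant nonzero value, supplies the constant term of the output map. We obtain a continuous map $\Phi$ on $\mathbb B$ whose values are attained and which satisfies $\|\Phi(Y)-Y\|\le1/2$. If $\|Y_0\|\le1/2$, then $Y\mapsto Y_0+Y-\Phi(Y)$ maps $\mathbb B$ to itself. By Brouwer's theorem it has a fixed point, at which $\Phi(Y)=Y_0$. Rescaling $V$ gives all other matrices.
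\end{proof}

From now on we only describe circuits, and we use three observations repeatedly. First, by Lemma~\ref{lma:ops}(a), a layer whose activation is not a step function can \emph{carry} a value forward with two neurons. Second, consecutive polynomial layers whose degrees have product $r$ can multiply $r$ or fewer values with $O(1)$ neurons. In particular, each monomial in $\M_D$ can be supplied to layer $i$ at cost $O(1)$. Third, suppose a subspace $A\subset\R^n$ and \emph{multipliers} $B_1,\ldots,B_k\in\R^n$ satisfy
\begin{equation}
\label{eq:decomp}
AB_1+\cdots+AB_k=\R^n.
\end{equation}
Then each row $y$ of $Y$ equals $\sum_av_aB_a$, where the $v_a\in A$ can be chosen to depend linearly on $y$. Once vectors spanning $A$ have been computed, the next affine map forms the $v_a$ at no cost. Only the $k$ multiplications must be repeated for each of the $d'$ rows.

\section{Polynomial layers first}
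\label{sec:poly}

We begin with what the last layer can do when it receives polynomials.

\begin{lemma}
\label{lma:last}
Let $\beta\in\{1,D\}$ and $M\ge\sqrt n$. If $r=\deg\psi_L$ is finite, assume $n\le|\M_{\beta r}|$. Then there are an integer $k=O(1+n/M+n/d^\beta)$ and $O(M+k)$ monomials in $\M_\beta$ with the following property. For generic $X$, the last layer of a circuit can compute any $y\in\R^n$ with $O(k)$ neurons, from $O(k)$ elements of the span of these monomials that depend affinely on $y$.
\end{lemma}
\begin{proof}
Suppose $\psi_L$ has a breakpoint. Let $m=\min\{\lceil M\rceil,|\M_\beta|-1\}$, and let $A$ be spanned by $m+1$ monomials of $\M_\beta$, including $1$. Partition $[n]$ into $k=\lceil n/m\rceil$ sets of size at most $m$. Their indicators are multipliers satisfying \eqref{eq:decomp}. Since $\psi_L$ is continuous, a derivative of positive order jumps. So \eqref{eq:slab} and Lemma~\ref{lma:ops}(b) compute each $v_aB_a$ with $O(1)$ neurons.

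Suppose $\psi_L$ is analytic and not a polynomial. Let $A$ be spanned by $m=\min\{\lceil M\rceil,\binom{d-1+\beta}{\beta}\}$ monomials of $\M_\beta$ that do not involve $\xi_1$. Take the multipliers $1,\xi_1,\ldots,\xi_1^{k-1}$ with $k=\lceil n/m\rceil$. The products are $mk\ge n$ distinct monomials, so \eqref{eq:decomp} holds. Apply Lemma~\ref{lma:ops}(c) with $u=\xi_1$.

Finally, suppose $2\le r<\infty$. A monomial in $\M_{\beta r}$ has at most $C=2^{\beta r}$ monomial divisors. Let $A$ be spanned by $m=\min\{|\M_\beta|,\lceil CM\rceil\}$ elements of $\M_\beta$. Take as multipliers $k=\min\{|\M_{\beta(r-1)}|,\lceil Cn/m\rceil\}$ elements of $\M_{\beta(r-1)}$. If $mk\ge Cn$, the products include $n$ distinct monomials. Otherwise $k=|\M_{\beta(r-1)}|\ge m$, so $m^2<Cn$ and hence $m=|\M_\beta|$. The products then exhaust $\M_{\beta r}$. In both cases \eqref{eq:decomp} holds. Each $v_aB_a$ is the product of $v_a$ and $r-1$ monomials of $\M_\beta$, so Lemma~\ref{lma:ops}(a) applies.
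\end{proof}

\begin{theorem}
\label{thm:poly}
\textup{(a)} In every case, if $\bar d\ge2\sqrt{nd'}$, then $N^*=O(N_0)$.

\textup{(b)} In case \textup{(I)}, $N^*=O(d'+\sqrt{nd'}+N_1)$.
\end{theorem}
\begin{proof}
For (a), we have $n\le d^2/4\le|\M_2|$, so Lemma~\ref{lma:last} applies with $\beta=1$ and $M=d$. It gives $k=O(1+n/d)$. The last layer needs $O(d'k)$ affine functions of the input. Form them with $\Lambda_1^Y$ and carry them forward, which is possible because no activation is a step function. The total is $O(d'+nd'/d)=O(N_0)$.

For (b), we may assume $N_1<\infty$. Apply the lemma with $\beta=D$ and $M=\sqrt{nd'}$, and compute its monomials in the first $L-1$ layers. This takes $O(M+d'k)=O(d'+\sqrt{nd'}+nd'/d^D)$ neurons. Alternatively, $O(n+d')$ neurons suffice, because the last layer can compute a spanning set of $\R^n$. In the three cases of the proof above, we use $n$ thresholds $H(\xi_1-\tau)$, the first $n$ powers of $\xi_1$, or $n$ elements of $\M_{Dr}$, together with the constant. Since $\min\{n,nd'/d^D\}\le2N_1$, the better of the two constructions proves (b).
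\end{proof}

\section{Sequences that match the parameter count}
\label{sec:optimal}

In this section and in Theorem~\ref{thm:step}, we set
\[
m=\lceil\sqrt{nd'}\rceil,\qquad k=\lceil n/m\rceil,\qquad\text{so that}\qquad m+d'k=O(d'+\sqrt{nd'}).
\]
When only one layer is non-polynomial, it has to produce both $A$ and the multipliers in \eqref{eq:decomp}. The next theorem shows that an analytic activation can do so unless it is rational.

\begin{theorem}
\label{thm:dilates}
Let $\psi:\R\to\R$ be real analytic and not rational. Then there are arbitrarily large finite families of dilates $\psi(wx)$, $w>0$, that are linearly independent over $\R[x]$.
\end{theorem}
\begin{proof}
Suppose not, and let $f_1,\ldots,f_r$ be a maximal independent family of dilates. For every $w>0$ there are polynomials $P_0\ne0,P_1,\ldots,P_r$ such that
\begin{equation}
\label{eq:relation}
P_0(x)\psi(wx)=P_1(x)f_1(x)+\cdots+P_r(x)f_r(x).
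\end{equation}
Some bound $K$ on their degrees works for uncountably many $w$. Consider the Gram determinant in $L^2[0,1]$ of the functions $x^a\psi(wx)$ and $x^af_s(x)$, where $0\le a\le K$ and $s\in[r]$. It is real analytic in $w$ and has uncountably many zeros, so it vanishes identically. Thus, for every $w>0$, a nontrivial relation \eqref{eq:relation} with degrees at most $K$ holds on $[0,1]$, and hence on $\R$. It has $P_0\ne0$ because the $f_s$ are independent.

Choose $\delta>0$ such that the $f_s$ extend holomorphically to $|z|<2\delta$. By \eqref{eq:relation}, $\psi$ extends meromorphically to $|z|<2\delta w$ with at most $K$ poles. Letting $w\to\infty$, we see that it extends meromorphically to $\C$ with at most $K$ poles.

Let $\mathcal E$ be the complex span of the functions $z^a$ and $z^af_s(z)$, where $0\le a\le K$ and $s\in[r]$. There is a bound $Z$ on the number of zeros in $|z|\le\delta$ of a nonzero element of $\mathcal E$. Otherwise, as $\mathcal E$ has finite dimension, a normalized sequence with more and more zeros would have a nonzero locally uniform limit along a subsequence, contradicting Hurwitz's theorem.

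For every $\zeta\in\C$, the function $P_0(z)(\psi(wz)-\zeta)$ is a nonzero element of $\mathcal E$. So $\psi$ takes the value $\zeta$ at most $Z$ times in $|z|\le\delta w$. This holds for every $w$, and hence in all of $\C$. By Picard's great theorem, the singularity of $\psi$ at infinity is not essential. Therefore $\psi$ is rational, a contradiction.
\end{proof}

The next lemma lets us pass through step activations.

\begin{lemma}
\label{lma:grid}
Place the inputs in distinct cells of an $m\times k$ array. If the indicators of all rows and columns are available after some layer $\ell<L$, then $O(m+d'k)$ further neurons complete a circuit with output $Y$.
\end{lemma}
\begin{proof}
Pass the indicators to the last layer by Lemma~\ref{lma:ops}(d). Equation \eqref{eq:decomp} holds with $A$ spanned by the row indicators and with the column indicators as multipliers. If $\psi_L$ has a breakpoint, compute $v_aB_a=v_aH(B_a-1/2)$ by Lemma~\ref{lma:ops}(b). Otherwise $\psi_L''\not\equiv0$, and Lemma~\ref{lma:ops}(a) applies.
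\end{proof}

\begin{theorem}
\label{thm:optimal}
In case \textup{(V)}, $N^*=O(d'+\sqrt{nd'})$. Unless $\psi_i$ is rational and $E<\infty$, this many neurons attain every $Y$ at every $X$ with distinct columns.
\end{theorem}
\begin{proof}
Suppose first that $\psi_i$ is rational and $E<\infty$, so that $d\ge2$. Carry $\xi_1$ and $\xi_2$ to layer $i$ and compute their powers there. For generic $X$, \eqref{eq:decomp} holds with $A$ spanned by $1,\xi_1,\ldots,\xi_1^{m-1}$ and with multipliers $1,\xi_2,\ldots,\xi_2^{k-1}$. The later layers perform the $d'k$ multiplications.

In all other cases, choose a linear function $\xi$ that is injective on the inputs, and carry it to layer $i$. By adding dummy values of $\xi$, we may assume $n=mk$. Sort the inputs by $\xi$ and cut them into $m$ rows of $k$ consecutive points. Column $a$ consists of the $a$th point of each row.

The activation $\psi_i$ is neither a polynomial nor a step function. By Lemma~\ref{lma:ops}, layer $i$ can compute a spanning set of at least one of the following spaces with $O(m)$ neurons:
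\begin{itemize}
\item $A_{\rm pol}$, the polynomials in $\xi$ of degree at most $2m$, if $\psi_i$ has a non-polynomial piece;
\item $A_{\rm row}$, the span of $\xi$ and the row indicators, if $\psi_i$ has a breakpoint.
\end{itemize}
Either space $A$ contains $\xi$ and has the following two properties.
\begin{enumerate}
\item[(P1)] There is $g\in A$ such that \eqref{eq:decomp} holds with multipliers $1,g,\ldots,g^{k-1}$.
\item[(P2)] There are $g_1,\ldots,g_k\in A$, with no zero entries, such that $H(g_a)$ is the indicator of the union of columns $a,\ldots,k$. Moreover, \eqref{eq:decomp} holds with multipliers $H(g_a)$.
\end{enumerate}
For (P1), take $g=\xi^m$ in $A_{\rm pol}$ and $g=\xi$ in $A_{\rm row}$, and use Lagrange interpolation. For (P2), the required sign pattern has fewer than $2m$ sign changes, so it is realized in $A_{\rm pol}$. In $A_{\rm row}$, subtract from $\xi$ on each row a constant slightly below the $a$th value in that row. Both spaces take arbitrary values on any one column, which gives the last claim of (P2). We now distinguish three cases.

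\emph{Some activation is a step function.} Let $i'$ be the first such layer, so $i<i'<L$. Carry $A$ to layer $i'$. There, thresholds of $\xi$ give the row indicators and the $H(g_a)$ give the column indicators. Apply Lemma~\ref{lma:grid}.

\emph{No activation is a step function and $E=\infty$.} Let $i'>i$ be the last non-polynomial layer, and carry $A$ to it. If $i'=L$, finish with (P1) and Lemma~\ref{lma:ops}(c) when $\psi_L$ has a non-polynomial piece, and with (P2) and Lemma~\ref{lma:ops}(b) otherwise. If $i'<L$, let layer $i'$ carry $A$ and compute either the powers of $g$ or the $H(g_a)$. The remaining layers are polynomial and the last has degree at least two, so they can perform the multiplications.

\emph{$E<\infty$.} The layers after $i$ can multiply, so it is enough to compute both $A$ and the multipliers in layer $i$. As we are in case (V), $\psi_i$ has a non-polynomial piece. If it also has a breakpoint, use $A_{\rm row}$ and $1,\xi,\ldots,\xi^{k-1}$. Otherwise $\psi_i$ is analytic on $\R$ and not rational. Theorem~\ref{thm:dilates} gives $w_1,\ldots,w_k$ such that the $n$ functions $x^s\psi_i(w_ax)$, where $0\le s<m$ and $a\in[k]$, are linearly independent. Call them $f_1,\ldots,f_n$, and choose $\eta$ at which their Wronskian $\mathrm{Wr}$ is nonzero. Taylor expansion gives, as $\epsilon\to0$,
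\[
\epsilon^{-\binom n2}\det\big[f_s(\eta+\epsilon\xi(x_j))\big]_{s,j}\longrightarrow\frac{\mathrm{Wr}(\eta)}{\prod_{s<n}s!}\prod_{j<j'}\big(\xi(x_{j'})-\xi(x_j)\big)\ne0.
\]
So, for small $\epsilon>0$, \eqref{eq:decomp} holds with $A_{\rm pol}$ and $B_a=\psi_i(w_a(\eta+\epsilon\xi))$. Each $B_a$ takes one neuron.

Each of these circuits has $O(m+d'k)$ neurons.
\end{proof}

\section{Step and spline layers}
\label{sec:spline}

If the first non-polynomial activation is a step function, thin slabs suffice.

\begin{theorem}
\label{thm:step}
In case \textup{(II)}, $N^*=O(d'+\sqrt{nd'}+n/d^D)$.
\end{theorem}
\begin{proof}
Let $s=\min\{|\M_D|-1,\lceil\sqrt n\rceil\}$, and supply $s+1$ monomials of $\M_D$, including $1$, to layer $i$. Any $S\subset[n]$ splits into $\lceil|S|/s\rceil$ sets of size at most $s$. By \eqref{eq:slab}, layer $i$ can therefore compute $1_S$ with $O(1+|S|/s)$ neurons. The rows and columns of an $m\times k$ array cost $O(m+k+n/s)$ in total, and $n/s=O(\sqrt n+n/d^D)$. Apply Lemma~\ref{lma:grid}.
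\end{proof}

We turn to case (III), and first explain the difficulty for ReLU followed by a square. Cut the inputs into rows by parallel hyperplanes. With $O(1)$ first-layer neurons per row, we can place a separate affine function on each row, which stores about $d$ points per neuron. With $O(d)$ neurons per row we can place a separate quadratic, which gives the same ratio. Theorem~\ref{thm:necessary} allows $d^2$ points per neuron. To reach this, we need further hyperplanes, each of which makes room for about $d^2$ more points in each of $d$ rows at once.

Repeated bisection does not give this directly, because the number of cells in a row can grow exponentially with the number of cuts. We work instead with the Rado--Horn condition. On a minimal set that violates it, the span of the earlier cuts is a linear code of large minimum distance. The Borsuk--Ulam theorem then provides one cut that is far from the codes of many rows, and such a cut increases a potential in each of them.

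\begin{lemma}
\label{lma:cut}
Let $p=|\M_D|-1$, and let $q,t\in\N$ with $q\ge4p$. Assume that no nonzero element of $\Pol_D$ vanishes at more than $p$ inputs. Let $\mathcal R$ be a family of at most $p$ subsets of $[n]$, each of size at most $tq/8$. Then there are $u_1,\ldots,u_t\in\Pol_D$, nonzero at every input, such that the vectors
\[
z_j=\big(1,\sgn u_1(x_j),\ldots,\sgn u_t(x_j)\big)
\]
satisfy $|S|\le q\rank(z_j)_{j\in S}$ whenever $S\subset R\in\mathcal R$.
\end{lemma}
\begin{proof}
We choose the polynomials one at a time. At a given stage, let $U\subset\R^n$ be the span of $1$ and the sign vectors chosen so far. Let $r(S)$ be the dimension of the restriction $U|_S$, which is the rank of the current vectors $z_j$, $j\in S$. Call $S$ \emph{overfull} if $|S|>qr(S)$. For $R\in\mathcal R$ define
\[
\rho(R)=\min_{S\subset R}\Big(|R\setminus S|+\frac q2\,r(S)\Big).
\]
For nonempty $R$ we have $0<\rho(R)\le|R|$. We will choose the next polynomial so that $\rho(R)$ increases by at least $q/8$ for every $R$ that has an overfull subset. This proves the lemma. Indeed, a subset of $R$ that is overfull after $t$ stages was overfull at every stage, which would give $\rho(R)>tq/8\ge|R|$.

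\emph{Step one: the codes.} For each $R$ that has an overfull subset, choose an inclusion-minimal one, $T=T_R$. Then $|T|>q$. If $c\in U|_T$ is nonzero, its zero set $S$ is a proper subset of $T$ with $r(S)\le r(T)-1$. By minimality,
\[
|S|\le q(r(T)-1)<|T|-q.
\]
Hence distinct elements of $U|_T$ differ in more than $q$ positions.

\emph{Step two: a cut far from every code.} Let $\Sigma\cong S^p$ be the unit sphere of $\Pol_D$ in some Euclidean norm. Say that $u\in\Sigma$ \emph{matches} $c\in U|_T$ at $j\in T$ if $\sgn u(x_j)=c_j\ne0$. Let $O_c$ be the set of $u\in\Sigma$ that match $c$ at more than $|T|-q/2$ positions. These sets are open, $O_0$ is empty, and $O_{-c}=-O_c$. If $O_c$ and $O_{c'}$ intersect, then $c$ and $c'$ differ in fewer than $q$ positions, so $c=c'$.

Let $O_R$ be the union of the $O_c$ over those $c$ whose first nonzero entry is positive. Then $O_R$ is open, contains no antipodal pair, and satisfies $O_R\cup-O_R=\bigcup_cO_c$. Put $f_R(u)=\operatorname{dist}(u,\Sigma\setminus O_R)$. There are at most $p$ of these functions, so the Borsuk--Ulam theorem gives $u\in\Sigma$ with $f_R(u)=f_R(-u)$ for all of them. The two values cannot both be positive, so both are zero. Thus $u$ lies in none of the sets $O_c$, for any $R$.

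So $u$ fails to match each $c\in U|_T$ at $q/2$ or more positions, and $u$ vanishes at no more than $p\le q/4$ of them. Add a small constant to $u$ to remove its zeros on the inputs without changing its other signs. The result is our next polynomial. For each $T=T_R$, its sign vector $h$ differs from every element of $U|_T$ in at least $q/4$ positions of $T$.

\emph{Step three: the potential increases.} Fix $R$ and $T=T_R$. Let $r'$ be the rank function after $h$ is added, and let $S\subset R$. We must show
\begin{equation}
\label{eq:gain}
|R\setminus S|+\frac q2\,r'(S)\ge\rho(R)+\frac q8.
\end{equation}
This is clear if $r'(S)=r(S)+1$. Otherwise $h$ agrees on $S$ with an element of $U$, so $|T\setminus S|\ge q/4$ by step two. In particular, $S\cap T$ is a proper subset of $T$ and is not overfull. By submodularity of rank,
\[
q\big(r(S\cup T)-r(S)\big)\le q\big(r(T)-r(S\cap T)\big)\le|T|-|S\cap T|=|T\setminus S|.
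\]
Therefore
\[
\rho(R)\le|R\setminus(S\cup T)|+\frac q2\,r(S\cup T)\le|R\setminus S|+\frac q2\,r(S)-\frac12|T\setminus S|,
\]
which gives \eqref{eq:gain}.
\end{proof}

\begin{theorem}
\label{thm:spline}
In case \textup{(III)}, $N^*=O(d'+\sqrt{nd'}+n/d^\gamma)$.
\end{theorem}
\begin{proof}
Put
\[
p=|\M_D|-1,\qquad q_1=|\M_{De}|,\qquad q_2=|\M_{De(E-1)}|,\qquad q=|\M_{DeE}|.
\]
Then $p\le q_1\le q_2$ and $q=\Theta(q_1q_2)$. Since $\psi_i^{(e)}\not\equiv0$, each monomial in $\M_{De}$ can be made available after layer $i$ with $O(1)$ neurons. The later layers multiply $E$ values with $O(1)$ neurons. We sort the inputs by $\xi_1$ and cut them into \emph{rows} of consecutive points. Each row indicator is a difference of two thresholds $H(\xi_1-\tau)$, which layer $i$ can compute because $\psi_i$ has a breakpoint.

\emph{First construction.} Let $k=\min\{q_2,\lceil\sqrt{n/d'}\rceil\}$, and use $\lceil n/k\rceil$ rows of size at most $k$. Let $A$ be spanned by the row indicators, and take $k$ elements of $\M_{De(E-1)}$ as multipliers. Then \eqref{eq:decomp} holds for generic $X$. Each multiplier is a product of $E-1$ elements of $\M_{De}$. So the number of neurons is
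\[
O(n/k+d'k)=O(d'+\sqrt{nd'}+n/q_2).
\]
This proves the theorem if $\kappa=0$ or if $q_2\ge\sqrt{n/d'}$. It also proves it if $q<8p$, because $q/p=\Omega(d)$ then forces $d=O(1)$.

\emph{Second construction.} We may now assume $\kappa=1$, $q_2<\sqrt{n/d'}$, and $q\ge8p$. Let
\[
t=\min\big\{p,\lfloor\sqrt{n/d'}/q_2\rfloor\big\}\ge1.
\]
Use $J=O(1+n/(tq))$ rows, each of size at most $tq/8$, and group them into $\lceil J/p\rceil$ batches of at most $p$ rows. For generic $X$, Lemma~\ref{lma:cut} gives polynomials $u_{g,1},\ldots,u_{g,t}$ for each batch $g$. For real coefficients $\lambda=(\lambda_g)$, put
\[
c_0=1,\qquad c_s=\sum_g\lambda_g\sgn(u_{g,s})\quad(s\in[t]).
\]
We claim that $\lambda$ can be chosen so that, on every row $R$, the vectors $c_s\mu$ with $0\le s\le t$ and $\mu\in\M_{DeE}$ span $\R^R$.

Let $R$ belong to batch $g$. If $\lambda$ is the $g$th coordinate vector, the spanning property for $R$ is the conclusion of Lemma~\ref{lma:generic} for the vectors $z_j$ of Lemma~\ref{lma:cut}. These vectors depend on $X$, but they lie in the finite set $\{\pm1\}^{t+1}$, so a generic $X$ satisfies that conclusion for every possible choice. For fixed $X$, the spanning property for $R$ therefore holds for all $\lambda$ outside the zero set of a nonzero polynomial. Any $\lambda$ outside these $J$ zero sets proves the claim.

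Let $A$ be spanned by the vectors $1_R\,\mu$, where $R$ is a row and $\mu\in\M_{De}$. Take as multipliers the $(t+1)q_2$ vectors $c_s\mu'$ with $\mu'\in\M_{De(E-1)}$. The claim shows that \eqref{eq:decomp} holds.

It remains to count neurons. The layers before $i$ supply all of $\M_D$ with $O(p)$ neurons. Since $\kappa=1$, the derivative $\psi_i^{(e)}$ jumps. By Lemma~\ref{lma:ops}(b), layer $i$ computes $H(u)\mu$ with $O(1)$ neurons, for any $\mu\in\M_{De}$ and any $u\in\Pol_D$ that is nonzero on the inputs. We need this for the row thresholds and for the $u_{g,s}$. As $t\le p$, these number $O(J+t\lceil J/p\rceil)=O(J+t)$. Hence all the vectors $1_R\,\mu$ and $c_s\mu$ with $\mu\in\M_{De}$ cost
\[
O\big(q_1(J+t)\big)=O\Big(\frac{n}{tq_2}+tq_2\Big)
\]
neurons. Each multiplier is the product of one such $c_s\mu$ and $E-2$ elements of $\M_{De}$. So each term of \eqref{eq:decomp} is a product of $E$ available values, and the later layers need $O(d'tq_2)$ neurons. By the choice of $t$, the total is
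\[
O\Big(\frac{n}{tq_2}+d'tq_2\Big)=O\Big(\frac{n}{pq_2}+\sqrt{nd'}\Big).
\]
Finally, $pq_2=\Theta(d^{D+De(E-1)})=\Theta(d^\gamma)$.
\end{proof}

\section{Necessary and sufficient number of neurons}
\label{sec:main}

We can now combine the bounds.

\begin{theorem}
\label{thm:main}
Let $\psi_1,\ldots,\psi_L$ be nonconstant and piecewise analytic, with $\psi_L$ continuous and not affine. Define $N_0$ and $N_1$ as in Section~\ref{sec:results}. There are constants $c,C>0$, depending only on the activations, such that for all $n,d,d'\in\N$,
\[
c\,(N_0+N_1)\le N^*(n,d,d')\le C\,(N_0+N_1).
\]
When $N_1$ is finite, the networks giving the upper bound attain every $Y$ at generic $X$.
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{thm:necessary}. If $\bar d\ge2\sqrt{nd'}$, the upper bound is Theorem~\ref{thm:poly}(a). Otherwise $d'+\sqrt{nd'}\le3N_0$, and cases (I), (II), (III), and (V) follow from Theorems~\ref{thm:poly}(b), \ref{thm:step}, \ref{thm:spline}, and~\ref{thm:optimal}. In case (IV), compute $1,\xi_1,\ldots,\xi_1^{n-1}$ in layer $i$ and carry them to the output, which takes $O(n+d')$ neurons.

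In each construction the bounds on the widths do not depend on $X$. After padding with unused neurons, one choice of widths therefore serves all generic $X$, and Lemma~\ref{lma:exact} shows that it attains every $Y$.
\end{proof}

To compare with \cite{madden}, fix $d$ and $d'$ and let $n\to\infty$, allowing constants to depend on $d$ and $d'$. If every activation is a polynomial, $N^*$ is eventually infinite. Otherwise it is $\Theta(\sqrt n)$ in case (V) and $\Theta(n)$ in the other cases, so no intermediate rate occurs. Explicitly, the rate is $\sqrt n$ if and only if the first non-polynomial activation $\psi_i$ comes before the last layer, is not a step function, and satisfies one of the following conditions:
\begin{enumerate}
\item some later activation is also not a polynomial;
\item $\psi_i$ is neither a spline nor a rational function;
\item $\psi_i$ is a rational function and $d\ge2$.
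\end{enumerate}
For example, ReLU followed by a square needs $\Theta(n)$ neurons, but inserting a Heaviside layer between the two lowers this to $\Theta(\sqrt n)$.

\section{Conclusion}

We found the order of the number of neurons needed to interpolate generic data with mixed piecewise analytic activations, uniformly in the number of points and in both dimensions. The parameter count gives the right order except for four obstructions: too few polynomial features, a step function that comes first among the non-polynomial layers, a spline followed only by polynomials, and, in one dimension, a rational function followed only by polynomials. In each case a construction matches the lower bound up to a constant factor.

Two questions remain. We have not determined the leading constants. Also, the lower bounds in cases (II) and (III) use an open set of inputs near a curve. This is enough to rule out generic interpolation, but inputs drawn from a fixed distribution may need fewer neurons with high probability.

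\end{document}
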